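# ON THE INTEGER-VALUED VARIABLES IN STRENGTHENED VERTEX PACKING RELAXATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Picard and Queyranne found, in polynomial time, an optimal solution of the linear vertex packing problem with the largest set of integer-valued variables. We show that this cannot be done, even approximately, once the triangle inequalities are added. For every fixed $\varepsilon>0$, unless NP = ZPP, no polynomial algorithm always finds an optimal solution with $n^\varepsilon$ integer-valued variables. This holds for unit weights, and under the promise that some optimal solution has all $n$ variables integer. With weights, the same bound holds when any one facet with at least three nonzero coefficients is imposed on all induced copies of its graph.

## 1. INTRODUCTION

Let $G=(V,E)$ be a simple graph with $n$ vertices and a vector $c$ of positive integer vertex weights. A vertex packing (v.p.) is a set of pairwise nonadjacent vertices, identified with its incidence vector. The usual relaxation of the maximum weight v.p. problem is

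$$\text{(VLP)}\qquad \text{Max } cX\quad\text{s.t.}\quad x_u+x_v\le 1\ \ (uv\in E),\qquad 0\le X\le 1 .$$

Its simplest strengthening is

$$\text{(TLP)}\qquad \text{(VLP) together with }\ x_u+x_v+x_w\le 1\ \text{ for every triangle } uvw .$$

More generally, a *valid inequality* consists of a graph $H$ and an inequality $aX\le\beta$, with integer data, satisfied by every v.p. of $H$. A fixed finite family $\mathcal F$ of valid inequalities defines

$$(\mathrm{VLP}_{\mathcal F})\qquad \text{(VLP) together with each member of }\mathcal F\text{ on every induced copy of its graph in }G .$$

Two properties make the integer-valued variables of (VLP) useful:

(i) The integer values in an optimal solution extend to a maximum weight v.p. (Nemhauser and Trotter [6]).

(ii) Among the sets of variables that are integer-valued in an optimal solution, one contains all the others, and it can be found in polynomial time (Picard and Queyranne [9]).

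Rodríguez-Heck, Stickler, Walter and Weltge [10] determined how far (i) extends. Among linear formulations satisfying three structural conditions, it holds only for (VLP) and for the convex hull of the v.p.'s. We ask how far (ii) extends.

Uniqueness is easily lost. Take a pentagon $v_1\dots v_5$ and a triangle $v_1v_6v_7$, with weight 2 on $v_1$ and 1 elsewhere. The optimal solutions of (TLP) equal $1/2$ on the pentagon and have $x_6+x_7=1/2$. Either $x_6$ or $x_7$ can be integer, but not both.

One could still hope to find many integer-valued variables whenever all of them can be integer. The hardness of one-in-three satisfiability [11] excludes finding all $n$. Amaldi and Kann [1] give strong inapproximability bounds for satisfying many linear relations, without such a promise. Gál, Halevi, Lipton and Petrank [5] show, for several NP-complete problems, that recovering a small part of a true solution is hard. Here the integer values need only extend to a *fractional* optimum, which is a weaker demand.

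We prove that, unless NP = ZPP, even $n^\varepsilon$ integer-valued variables cannot be found in polynomial time for (TLP) under this promise. Section 2 gives two lemmas on a Boolean function. Section 3 uses them to construct linear systems whose solutions are fractional almost everywhere unless a given formula is satisfiable. Section 4 turns these systems into graphs and classifies all finite families $\mathcal F$. For each family, either an all-integer optimum can be found in polynomial time whenever one exists, or the $n^\varepsilon$ bound holds.

## 2. A FUNCTION THAT FEW INPUTS CANNOT FIX

A *bit* is a variable with values $\pm1$. A real function on a finite set $T$ of bits has a unique multilinear expansion, which defines its degree. Each coefficient is at most the maximum of the function in absolute value.

An *event* on $T$ is a subset of $\{\pm1\}^T$. It is *trivial* if it is empty or full, and *$d$-local* if it depends on at most $d$ bits. Let $\mathcal C_d(T)$ be the smallest family that contains the $d$-local events and is closed under complement and disjoint union. A $\pm1$-valued function $f$ is *$d$-constructible* if $\{f=1\}\in\mathcal C_d(T)$. Such a function has degree at most $d$.

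Define

$$g(y_1,y_2,y_3,y_4)=\tfrac12\,(y_1y_3+y_1y_4+y_2y_3-y_2y_4).$$

It equals $y_1y_3$ if $y_3=y_4$, and $y_2y_3$ otherwise. Let $F_0$ be a single bit. Let $F_h$, a function of $4^h$ bits, be $g$ applied to four copies of $F_{h-1}$ on disjoint inputs.

These functions are due to Ambainis [2]. Making $F_h$ constant requires fixing far more inputs than its degree, a gap exploited by O'Donnell, Sun, Tan, Wright and Zhao [8]. We need a form of this fact for linear functionals that need not come from probability distributions.

**Lemma I.** *A $\pm1$-valued function of $s$ functions, each $d$-constructible, is $sd$-constructible. The function $F_h$ is $2^h$-constructible.*

Proof: We first show, by Dynkin's argument from measure theory, that $A\in\mathcal C_d$ and $B\in\mathcal C_{d'}$ imply $A\cap B\in\mathcal C_{d+d'}$.

For fixed $B\in\mathcal C_{d+d'}$, consider the events $A$ with $A\cap B\in\mathcal C_{d+d'}$. They are closed under disjoint union. They are also closed under complement, because $A^c\cap B=(B^c\cup(A\cap B))^c$. If $B$ is $d'$-local, they include the $d$-local events, and hence all of $\mathcal C_d$. Now fix $A\in\mathcal C_d$ and repeat the argument with the roles exchanged.

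The first statement follows by taking disjoint unions of intersections.

The event $\{g=1\}$ is the disjoint union of $\{y_1=y_3=y_4\}$ and $\{y_2=y_3=-y_4\}$. The complement of an event $\{y=y'=y''\}$ is the disjoint union of

$$\{y=1,\ y'=-1\},\qquad \{y'=1,\ y''=-1\},\qquad \{y''=1,\ y=-1\}.$$

So $g$ is 2-constructible. Substituting copies of $F_{h-1}$ and using the first statement gives the second by induction. ∎

**Lemma II.** *Let $|T|\le w$. Let $f_1,\dots,f_s$ be copies of $F_h$, each on $4^h$ distinct bits of $T$, and let $d\ge 2^hs$. Let $L$ be a linear functional on the functions of degree at most $d$, with $|L(f)|\le1$ for every $d$-constructible $f$.*

*Suppose that $J$ is a set of inputs of $f_1$ such that every other input $y$ of $f_1$ has two properties: it is not an input of $f_2,\dots,f_s$, and $|L(\chi)|\le\eta$ for every monomial $\chi$ of degree at most $d$ containing $y$. Then*

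$$|L(f_1\cdots f_s)|\le |J|\,8^{-h/2}+2^{w+1}\eta. \tag{2-1}$$

Proof: We claim that, for any set $J$ of inputs, $F_h=P+R$, where:

- $P$ is a linear combination of $2^h$-constructible functions, whose *weight* (the sum of the absolute values of the coefficients) is at most $\min(1,|J|8^{-h/2})$;
- every monomial of $R$ contains an input outside $J$.

If $|J|8^{-h/2}\ge1$, take $P=F_h$. If $h=0$ and $J$ is empty, take $R=F_0$. Otherwise decompose the four copies of $F_{h-1}$ inductively as $P_i+R_i$, with weights $\omega_i$, and put

$$P=\tfrac12(P_1P_3+P_1P_4+P_2P_3-P_2P_4).$$

By Lemma I, this is a combination of $2^h$-constructible functions. Its weight is at most

$$\tfrac12(\omega_1+\omega_2)(\omega_3+\omega_4)\le\tfrac18\Big(\sum_i\omega_i\Big)^2\le\big(|J|8^{-h/2}\big)^2\le |J|8^{-h/2}.$$

Each remaining product has a factor $R_i$, and its two factors use disjoint inputs. This proves the claim.

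Apply the claim to $f_1$, and put $f'=f_2\cdots f_s$. Lemma I gives $|L(Pf')|\le|J|8^{-h/2}$. The function $Rf'$ has degree at most $d$, and it is bounded by 2 because $|P|\le1$. It has at most $2^w$ monomials. Each contains an input of $f_1$ outside $J$, since $f'$ does not use those inputs. Hence $|L(Rf')|\le2^{w+1}\eta$. ∎

## 3. SYSTEMS WITH FEW INTEGER-VALUED VARIABLES

A *partition system* is a list of equations, each stating that two or three unknowns have sum 1. An unknown may be repeated within an equation, and every unknown occurs in some equation. A *solution* is always real and nonnegative. Given $\tau>0$, a solution *touches* an equation if one of its unknowns has a value outside $[\tau,1-\tau]$.

The equations $z+z'=1$ and $z+z+z'=1$ provide unknowns fixed at 0 and 1. We use these as constants. A relation $z=z_1+\dots+z_r$ is expressed by

$$s_{i-1}+z_i+\bar s_i=1,\qquad s_i+\bar s_i=1\qquad(1\le i\le r),$$

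where $s_0=0$, $s_r=z$, and the other $s_i$ and the $\bar s_i$ are new. An empty sum is written as the single term 0. Every 0-1 solution of the relation extends to a 0-1 solution of these equations.

We use the following theorem of Dinur, Fischer, Kindler, Raz and Safra [3], in the form given in [4, Theorem 1.5]. Logarithms are in base 2.

> There are a constant $q$ and a polynomial algorithm that transforms a 3-SAT formula $\varphi$ of size $\nu$ into a list of $n_0$ *tests*. Each test is a constraint on at most $q$ *letters*, which take values in an alphabet $\Sigma$. With $\sigma=2^{-\sqrt{\log\nu}}$, we have $|\Sigma|\le\sigma^{-O(1)}$. If $\varphi$ is satisfiable, some assignment satisfies all tests. Otherwise every assignment satisfies at most a fraction $\sigma$ of them.

The tests are indexed by the random strings of a verifier, so we may take $n_0$ to be a power of 2 with $n_0\ge\nu$. Throughout, $\nu$ is sufficiently large.

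In our system a small part, the *root*, describes the tests. Below it is a tree of *cells*, whose unknowns are affine functions of those of the root. We will show that, for an unsatisfiable formula, integer values can spread along only a few branches of this tree.

**Parameters.** Put $N=4n_0^2$, and let $t$ be the least integer with $\sigma^{t/2}\le1/(2N)$. Then $t=O(\sqrt{\log\nu})$ and $|\Sigma|^{qt}\le N^{O(1)}$. Consequently there is an absolute integer $\kappa\ge1$ such that, for any $D_0\ge1$, the root in step (2) below has at most $N^{\kappa D_0}$ equations and at most that many unknowns.

Given $0<\varepsilon<1$, choose an integer $K>1+6/\varepsilon$, and put $\lambda=5K\kappa$. Set $D_K=2$ and $\eta_K=1$. For $j=K-1,\dots,0$, choose a positive integer $h_j$ with $\lambda D_{j+1}2^{-h_j/2}\le\eta_{j+1}/2$, and set

$$k_j=4^{h_j},\qquad D_j=2^{h_j}D_{j+1},\qquad w_j=k_jD_{j+1},\qquad \eta_j=2^{-2w_j-2}\eta_{j+1}.$$

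These choices give

$$\lambda D_j8^{-h_j/2}+2^{w_j+1}\eta_j\le\eta_{j+1}. \tag{3-1}$$

Put $\tau=\min_j2^{-w_j-1}$. These parameters depend only on $\varepsilon$, as do the implied constants in the rest of this section. Finally, put $\Delta=N^{\kappa D_0}$, and let $m_1$ be the least power of 2 with $m_1\ge\Delta^{2K}$.

Steps (1), (2) and (4) below borrow, respectively, the random sampling of Zuckerman [13], the local distributions of Sherali and Adams [12], and the polynomial designs of Nisan and Wigderson [7].

**Construction:**

(1) *Blocks.* Draw $N$ independent blocks, each consisting of $t$ independent uniform tests. A *scope* is the set of letters of one test, or the set of letters of at most $D_0$ blocks.

(2) *Root.* For every scope $U$, introduce unknowns $\mu_U(\alpha)$, $\alpha\in\Sigma^U$, with sum 1. Require any two of these distributions to have the same marginal on their common letters. On the scope of a test, require $\mu_U(\alpha)=0$ if $\alpha$ violates the test.

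(3) *First cells.* A cell is a set of bits. There is one cell of level 0, with $m_0=k_0m_1$ bits. Independently for each of its bits $y$, draw one of the $N$ blocks uniformly, and call its scope $U_y$. Also draw an independent uniform table $\psi_y:\Sigma^{U_y}\to\{\pm1\}$.

Split the bits into $m_1$ groups of size $k_0$. The only child of this cell has $m_1$ new bits, one for each group. The *definition* of a new bit is $F_{h_0}$, with the bits of its group as *inputs*.

(4) *Further cells.* For $j=1,\dots,K-1$, treat each cell of level $j$ as follows. Its size $m_j$ is a power of 2. Put $p=m_j/k_j$, and index its bits by $\Lambda\times GF(p)$, where $\Lambda\subseteq GF(p)$ has $k_j$ elements.

For every polynomial $\pi$ over $GF(p)$ of degree less than $D_j$, create a new bit. Its definition is $F_{h_j}$ on the inputs $(\xi,\pi(\xi))$, $\xi\in\Lambda$. Put two new bits in the same child exactly when their polynomials differ by a polynomial of degree less than $2^{h_j}$. Each child has $m_{j+1}=p^{2^{h_j}}$ bits.

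(5) *Gadgets.* For each cell of level $j+1$, where $0\le j<K$, consider each nonempty set $S$ of at most $D_{j+1}$ of its bits. Let $T$ be the set of their inputs, so that $|T|\le w_j$.

Introduce an unknown $z_{S,A}$ for every $A\in\mathcal C_{D_j}(T)$, using the constants 0 and 1 for the trivial events. For every partition of $\{\pm1\}^T$ into two or three nonempty members of $\mathcal C_{D_j}(T)$, require the corresponding unknowns to have sum 1.

(6) *Links.* In each such gadget, consider every set $S'\subseteq T$ of at most $D_j$ bits and every nontrivial event $A$ on $S'$. Regard $A$ also as an event on $T$.

If $j=0$, let $U=\bigcup_{y\in S'}U_y$. Require $z_{S,A}$ to be the sum of $\mu_U(\alpha)$ over those $\alpha$ for which $(\psi_y(\alpha|_{U_y}))_{y\in S'}\in A$.

If $j\ge1$, substitute the definitions of the bits of $S'$ into $A$. By Lemma I, the resulting event $A^*$ belongs to $\mathcal C_{D_{j-1}}$ on the inputs of $S'$. Require
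$$z_{S,A}+z_{S',(A^*)^c}=1 .$$

The equations of steps (5) and (6) *belong* to the cell containing $S$.

**Size.** Put $M=m_1^{D_1}$. For $j\ge1$ we have $m_{j+1}^{D_{j+1}}=(m_j/k_j)^{D_j}$, so $m_j^{D_j}=\Theta(M)$. A cell of level $1\le j<K$ has $m_{j+1}^{D_{j+1}-1}$ children. As $D_{j+1}\ge2$, this number lies between $\Omega(M^{1/2})$ and $O(M)$.

Each cell of level at least 2 has at least one and at most $O(M)$ equations. The root and the cell of level 1 together have $O(\Delta M)=O(M^2)$. Thus the construction takes polynomial time, and the total number $e$ of equations satisfies

$$e=\Omega\big(M^{(K-1)/2}\big). \tag{3-2}$$

**Functionals.** A solution associates with each cell of level $j$ a linear functional $L$ on the functions of its bits of degree at most $D_j$, with $L(1)=1$.

At level 0, let $L(\prod_{y\in S}y)$ be the expectation of $\prod_{y\in S}\psi_y$ under $\mu_U$, for any scope $U$ containing the $U_y$, $y\in S$. By step (2), the choice of $U$ is immaterial. For a child, substitute the definitions of its bits and apply the functional of its parent.

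**Lemma III.** *If $S$ lies in a child of a cell with functional $L$, then $z_{S,A}=L(1_A)$ for every event $A$ of its gadget.*

Proof: We use induction on the level $j$ of the parent. The identity holds for trivial events. For the other $D_j$-local events it follows from step (6), directly if $j=0$ and by the induction hypothesis if $j\ge1$.

The two-part equations show that the identity is preserved by complement. Suppose it holds for disjoint nonempty events $A,B$ whose union is not full. The three-part equation gives it for $(A\cup B)^c$, and hence for $A\cup B$. So it holds throughout $\mathcal C_{D_j}(T)$. ∎

Call a bit of level $j$ *noisy* if it occurs in a monomial $\chi$ of its cell, of degree at most $D_j$, with $|L(\chi)|>\eta_j$. A cell with no noisy bit is *clean*.

**Lemma IV.** *A noisy bit of level 1 has at least $\lambda D_0$ noisy inputs. For $j\ge1$, a noisy bit of level $j+1$ has at least $D_j$ noisy inputs.*

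Proof: Suppose a bit $y$ of level $j+1$ has fewer noisy inputs than stated. Let $S\ni y$ be a set of at most $D_{j+1}$ bits of its cell, with input set $T$. Let $J$ consist of the inputs of $y$ that are noisy or are shared with another bit of $S$.

For $j=0$, no input is shared. For $j\ge1$, two bits of one cell share fewer than $2^{h_j}$ inputs, so $|J|\le2D_j$. In both cases $|J|\le\lambda D_j$.

All unknowns lie in $[0,1]$. By Lemma III, the functional of the parent is therefore at most 1 in absolute value on the $D_j$-constructible functions on $T$. Now (2-1) and (3-1) bound the value of the monomial $\prod_{y'\in S}y'$ by $\eta_{j+1}$ in absolute value. So $y$ is not noisy. ∎

**Lemma V.** *If $\varphi$ is unsatisfiable, then with probability $1-o(1)$ the following holds for all solutions simultaneously: the cell of level 1 has $O(\Delta^2)$ noisy bits.*

Proof: We use the following observation twice.

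(∗) Given at most $2^u$ sets, each of probability at most $1/(2m)$, draw $m$ independent samples. With probability at least $1-2^{-u}$, each set receives fewer than $2u$ samples.

This follows from $\binom m{2u}(2m)^{-2u}\le2^{-2u}$.

Put $\theta=\sigma^{1/(2q)}$. For a solution $\mu$ of the root, call a test or a block *heavy* if the distribution on its scope gives some assignment probability greater than $\theta$.

(i) *Few blocks are heavy.* Choose each letter independently according to its marginal. A heavy test is then satisfied with probability at least $\theta^q$. So the fraction of heavy tests is at most $\sigma/\theta^q=\sqrt\sigma$.

Every test of a heavy block is heavy. A random block lies within a given set of tests of density at most $\sqrt\sigma$ with probability at most $1/(2N)$. Apply (∗) with $u=n_0$ and $m=N$. With probability $1-o(1)$, every $\mu$ has fewer than $2n_0=\sqrt N$ heavy blocks.

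(ii) *Few groups use many heavy blocks.* Fix a set of at most $\sqrt N$ of the blocks. The probability that at least $\lambda D_0$ bits of a given group draw their blocks from this set is at most

$$2^{k_0}N^{-\lambda D_0/2}=2^{k_0}\Delta^{-5K/2}\le 1/(2m_1).$$

Apply (∗) with $u=N$ and $m=m_1$. With probability $1-o(1)$, for every $\mu$, fewer than $2N$ groups contain $\lambda D_0$ or more bits with heavy blocks.

(iii) *Few other bits of level 0 are noisy.* Fix all random choices except the tables. This fixes the set of solutions of the root. Call a bit of level 0 *light* if its block is not heavy.

First fix $\mu$. Call a monomial of degree at most $D_0$ *biased* if $|L(\chi)|>\eta_0/2$. Let $Z$ be the set of light bits that occur in biased monomials. Given an ordering of the bits, call a light bit *late* if it is the last bit of some biased monomial.

Fix an ordering and reveal the tables in that order. Consider a monomial $\chi$ whose last bit $y$ is light. Given the earlier tables,

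$$L(\chi)=\sum_{\alpha\in\Sigma^{U_y}}\gamma_\alpha\,\psi_y(\alpha),$$

where the $\gamma_\alpha$ are fixed and $|\gamma_\alpha|\le\mu_{U_y}(\alpha)$. Thus $\sum\gamma_\alpha^2\le\theta$. By Hoeffding's inequality, the conditional probability that $y$ is late is at most

$$2m_0^{D_0}\exp\!\big(-\eta_0^2/(8\theta)\big)\le 1/(2m_0).$$

Here we used that $m_0$ is polynomial in $\nu$, while $1/\theta$ grows faster than $\log\nu$. Whether $y$ is late is determined by the tables up to and including $\psi_y$. Hence the probability that at least $\Delta^2$ bits are late is at most $\binom{m_0}{\Delta^2}(2m_0)^{-\Delta^2}\le2^{-\Delta^2}$.

Now fix the tables and choose the ordering uniformly. Only bits of $Z$ can be late, and each is late with probability at least $1/D_0$. So at least $|Z|/(2D_0)$ bits are late with probability at least $1/(2D_0)$. Comparing the two estimates gives

$$\Pr\big[\,|Z|\ge2D_0\Delta^2\,\big]\le2D_0\,2^{-\Delta^2}. \tag{3-3}$$

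To treat all $\mu$, divide $[0,1]$ into $O(\Delta)$ intervals of length at most $\eta_0/(2\Delta)$. Classify the solutions of the root by their set of heavy blocks and by the interval containing each $\mu_U(\alpha)$. There are $2^{O(\Delta\log\Delta)}$ classes. Choose a representative of each before drawing the tables.

Within a class, the value of a monomial varies by at most $\eta_0/2$. So a light noisy bit for $\mu$ belongs to the set $Z$ of its representative. By (3-3) and a union bound, with probability $1-o(1)$ every $\mu$ has fewer than $2D_0\Delta^2$ light noisy bits.

By Lemma IV, a noisy bit of level 1 either has a group counted in (ii) or has a light noisy input. The groups are disjoint, so there are at most $2N+2D_0\Delta^2$ such bits. ∎

**THEOREM VI.** *For every $0<\varepsilon<1$ there are $\tau>0$ and a randomized polynomial algorithm that transforms a sufficiently large 3-SAT formula $\varphi$ of size $\nu$ into a partition system with $e\ge\nu$ equations, such that:*

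*(i) if $\varphi$ is satisfiable, the system always has a 0-1 solution;*

*(ii) otherwise, with probability $1-o(1)$, every solution touches at most $e^\varepsilon$ equations.*

Proof: (i) Take an assignment satisfying all tests, and let each $\mu_U$ be concentrated on its restriction. The tables give values to the bits of level 0, and the definitions give values to all other bits. Set $z_{S,A}=1$ if these values lie in $A$, and $z_{S,A}=0$ otherwise. All the required relations hold.

(ii) Assume the conclusion of Lemma V, and fix a solution. We show by induction that every cell of level $j\ge1$ has $O(m_j^{1/K})$ noisy bits. For $j=1$ this follows from $m_1\ge\Delta^{2K}$.

Suppose a cell of level $j$ has $s=O(m_j^{1/K})$ noisy bits. By Lemma IV, each noisy bit of a child has at least $D_j$ noisy inputs. Within a given child, any $2^{h_j}$ inputs determine the polynomial $\pi$. So that child has at most $s^{2^{h_j}}=O(m_{j+1}^{1/K})$ noisy bits, which completes the induction.

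Any $D_j$ inputs determine $\pi$ among all the children. So at most $s^{D_j}=O(M^{1/K})$ children fail to be clean, and all children of a clean cell are clean. At level $j$, therefore, only $O(M^{(j-1)/K})$ cells fail to be clean. Over all levels there are $O(M)$ such cells.

Consider a gadget in a child of a clean cell of level $j\ge1$, and a nontrivial event $A$ of that gadget. The constant term of $1_A$ is the density of $A$, which lies in $[2^{-w_j},1-2^{-w_j}]$. The other terms contribute at most $2^{w_j}\eta_j\le2^{-w_j-2}$ in absolute value to $L(1_A)$. By Lemma III,

$$\tau\le z_{S,A}\le1-\tau .$$

Thus no partition equation of the gadget is touched. Nor is any of its links, since the two unknowns of a link have values $z_{S,A}$ and $1-z_{S,A}$.

There remain the $O(M^2)$ equations of the root and level 1, and the equations of the $O(M^2)$ further cells whose parents are not clean. Hence $O(M^3)$ equations are touched. By (3-2), this is $O(e^{6/(K-1)})$, which is at most $e^\varepsilon$. ∎

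## 4. THE INTEGER-VALUED VARIABLES OF THE STRENGTHENED PROBLEMS

A v.p. of $H$ is *tight* for a valid inequality $aX\le\beta$ if it satisfies it with equality. The coordinatewise majority of three v.p.'s is a v.p., since any two of its vertices lie together in one of the three. Call the inequality *median* if the majority of any three tight v.p.'s is tight. Bounds and edge inequalities are median. The triangle inequality is not.

**Lemma VII.** *An inequality that defines a facet of the convex hull of the v.p.'s of $H$, and has at least three nonzero coefficients, is not median.*

Proof: The polytope has full dimension, so $aX=\beta$ is the only hyperplane containing all tight v.p.'s. On these v.p.'s, therefore, no coordinate is constant, and no two coordinates are always equal or always complementary.

Fix $v$ with $a_v\ne0$. Choose tight $P,Q$ that differ at $v$ and have minimum Hamming distance. As $aP=aQ$, they also differ at some $u\ne v$. The sum $x_u+x_v$ has the same parity at $P$ and $Q$. Some tight $R$ has the other parity.

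The majority of $P,Q,R$ agrees with $R$ at $u$ and $v$, and with $P$ and $Q$ wherever these two agree. It is thus strictly closer to each of $P,Q$ than they are to each other. It differs at $v$ from one of them, so by minimality it is not tight. ∎

By a *strengthening* of $(\mathrm{VLP}_{\mathcal F})$ we mean the maximization of $cX$ over any set, depending on $G$, that contains all v.p.'s and lies in the feasible set of $(\mathrm{VLP}_{\mathcal F})$. The set need not be a polytope.

**THEOREM VIII.** *Let $\mathcal F$ be a fixed finite family of valid inequalities.*

*(i) If all members of $\mathcal F$ are median, a polynomial algorithm finds a 0-1 optimal solution of $(\mathrm{VLP}_{\mathcal F})$ whenever one exists.*

*(ii) If some member is not median, then for every $0<\varepsilon<1$ there is $\tau>0$ such that the following task has no polynomial algorithm, unless NP = ZPP. Given $(G,c)$ for which $(\mathrm{VLP}_{\mathcal F})$ has a 0-1 optimal solution, find an optimal solution with at least $n^\varepsilon$ variables outside $[\tau,1-\tau]$. The same holds for every strengthening of $(\mathrm{VLP}_{\mathcal F})$.*

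Proof: (i) Compute an optimal dual solution. By complementary slackness, the 0-1 optimal solutions are the v.p.'s that are tight for every constraint with a positive multiplier. Each of these conditions is a Boolean relation of bounded arity that is closed under majority. Such a relation is a conjunction of clauses with at most two literals [11]. It remains to solve an instance of 2-SAT.

(ii) Take a member $aX\le\beta$ on a graph $H$, with tight v.p.'s $P_1,P_2,P_3$ whose majority $P_0$ is not tight. Define

$$X(z_1,z_2,z_3)=P_0+\sum_{i=1}^3z_i(P_i-P_0).$$

At each vertex, at most one $P_i$ differs from $P_0$. So each coordinate is $0$, $1$, $z_i$ or $1-z_i$, and we call this expression the *type* of the vertex. Moreover,

$$\beta-aX(z_1,z_2,z_3)=(\beta-aP_0)(1-z_1-z_2-z_3),\qquad \beta-aP_0>0. \tag{4-1}$$

Take the system of Theorem VI with exponent $\varepsilon/2$. Build a graph $G$, and mark some of its constraints, as follows.

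(1) For each unknown $z$, create an edge $z^+z^-$ and mark it.

(2) For each equation $z_1+z_2=1$, create two vertices $u,u'$ and three marked edges $z_1^+u$, $uu'$, $u'z_2^+$.

(3) For each equation $z_1+z_2+z_3=1$, create a copy of $H$ and mark its inequality. All copies share the vertices of types 0 and 1. Their other vertices are new. Join each vertex of type $z_i$ to $z_i^-$, and each vertex of type $1-z_i$ to $z_i^+$, by marked edges.

(4) Create a vertex $v^*$ and join it to the vertices of type 0 by marked edges. Mark the bound $x_v\le1$ at $v^*$ and at each vertex of type 1.

Every copy of $H$ is induced, and $n\ge e$. Add up the marked constraints, multiplying the edges and bounds by a positive integer large enough to make every resulting coefficient positive. Call the sum $cX\le c^*$.

A 0-1 solution of the system gives a v.p. of weight $c^*$, equal to some $P_i$ on each copy of $H$. This v.p. is optimal for $(\mathrm{VLP}_{\mathcal F})$ and for every strengthening.

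Conversely, a feasible $X$ with $cX=c^*$ is tight on all marked constraints. Put $z=x_{z^+}$. Each vertex of a copy of $H$ then has the value given by its type, and by (4-1) the values $z$ solve the system.

Apart from $O(1)$ vertices, every vertex can be charged to an equation in such a way that its value is $z$ or $1-z$ for an unknown $z$ of that equation, and each equation is charged $O(1)$ times. If $\varphi$ is unsatisfiable, then with probability $1-o(1)$ every such $X$ has only $O(e^{\varepsilon/2})<n^\varepsilon$ variables outside $[\tau,1-\tau]$.

Suppose the algorithm in (ii) exists, and run it on $(G,c)$ within its time bound. Accept $\varphi$ if the output is feasible for $(\mathrm{VLP}_{\mathcal F})$, has value $c^*$, and has at least $n^\varepsilon$ variables outside $[\tau,1-\tau]$. Satisfiable formulas are always accepted, and unsatisfiable ones are accepted with probability $o(1)$. Thus NP ⊆ coRP, which implies NP = ZPP. ∎

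In case (ii), the same instances show that the maximum *number* of integer-valued variables in an optimal solution of $(\mathrm{VLP}_{\mathcal F})$ cannot be approximated in polynomial time within a factor $n^{1-\varepsilon}$, unless NP = ZPP. One first checks that the optimal value is $c^*$, and then compares the estimate with $n^\varepsilon$.

**Application:** For the triangle inequality, no weights are needed.

**THEOREM IX.** *For (TLP) and each of its strengthenings, Theorem VIII(ii) holds with $c=(1,\dots,1)$.*

Proof: Take the same partition system. For each equation, create two disjoint cliques, each with one vertex for every term of the equation. An unknown $z$ with $d_z$ occurrences is then represented by a set $P_z$ of $2d_z$ vertices. Join all of them to a set $Q_z$ of $d_z$ new vertices.

Summing over the $2e$ cliques $C$ created from the equations, every feasible solution of (TLP) satisfies

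$$\sum_{v\in V}x_v=\frac12\sum_C\sum_{v\in C}x_v+\sum_z\frac1{2d_z}\sum_{u\in P_z,\ v\in Q_z}(x_u+x_v)\ \le\ e+\sum_zd_z=:c^*.$$

Equality forces $X$ to take a common value $z$ on $P_z$ and the value $1-z$ on $Q_z$, and these values solve the system. Conversely, a 0-1 solution gives a v.p. of size $c^*$.

The number of variables outside $[\tau,1-\tau]$ is at most nine times the number of touched equations, and $n\ge e$. The last paragraph of the proof of Theorem VIII now applies. ∎

Theorem IX covers the clique relaxation and the odd cycle relaxation, as well as any semidefinite relaxation that implies the constraints of (TLP).

Little room is left below $n^\varepsilon$. If $(\mathrm{VLP}_{\mathcal F})$ has a 0-1 optimal solution, any $s$ chosen variables can be made integer by solving $2^s$ linear programs. So $O(\log n)$ integer-valued variables can be found in polynomial time, and $n^\varepsilon$ in time $2^{n^\varepsilon}$ times a polynomial. Our reduction is randomized, and we leave open whether the assumption NP ≠ ZPP can be weakened to P ≠ NP.

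## REFERENCES

[1] E. Amaldi and V. Kann, "The complexity and approximability of finding maximum feasible subsystems of linear relations", *Theoretical Computer Science* 147 (1995).

[2] A. Ambainis, "Polynomial degree vs. quantum query complexity", *Journal of Computer and System Sciences* 72 (2006).

[3] I. Dinur, E. Fischer, G. Kindler, R. Raz and S. Safra, "PCP characterizations of NP: toward a polynomially-small error-probability", *Computational Complexity* 20 (2011).

[4] I. Dinur, P. Harsha and G. Kindler, "Polynomially low error PCPs with polyloglog n queries via modular composition", *Proc. 47th STOC* (2015); arXiv:1505.06362.

[5] A. Gál, S. Halevi, R. J. Lipton and E. Petrank, "Computing from partial solutions", *Proc. 14th IEEE Conference on Computational Complexity* (1999).

[6] G. L. Nemhauser and L. E. Trotter, "Vertex packings: structural properties and algorithms", *Mathematical Programming* 8 (1975).

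[7] N. Nisan and A. Wigderson, "Hardness vs randomness", *Journal of Computer and System Sciences* 49 (1994).

[8] R. O'Donnell, X. Sun, L.-Y. Tan, J. Wright and Y. Zhao, "A composition theorem for parity kill number", *Proc. 29th IEEE Conference on Computational Complexity* (2014); arXiv:1312.2143.

[9] J.-C. Picard and M. Queyranne, "On the integer-valued variables in the linear vertex packing problem", *Mathematical Programming* 12 (1977) 97–101.

[10] E. Rodríguez-Heck, K. Stickler, M. Walter and S. Weltge, "Persistency of linear programming relaxations for the stable set problem", *Mathematical Programming* 192 (2022); arXiv:1911.01478.

[11] T. J. Schaefer, "The complexity of satisfiability problems", *Proc. 10th STOC* (1978).

[12] H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems", *SIAM Journal on Discrete Mathematics* 3 (1990).

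[13] D. Zuckerman, "On unapproximable versions of NP-complete problems", *SIAM Journal on Computing* 25 (1996).
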